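# Many-body Schrödinger phase retrieval from the density for generic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the one-body density of $N\ge2$ interacting particles, followed in time, determines their normalized wave function up to a global phase. The particle number and the total spin are fixed, and only the external potential is allowed to be generic.

On every connected graph with at least three vertices, the answer is positive for the Bose–Hubbard model, for every nonzero coupling and almost every potential. The density at a single vertex, on any time interval, is enough. The same holds for the Fermi–Hubbard model in every sector where the interaction is not constant, and for spinless fermions and hard-core bosons with any non-affine pair interaction. For the two Hubbard models at zero coupling, uniqueness fails for every potential. The proof shows that the monodromy group of the eigenvalues is doubly transitive. This also gives von Neumann's non-resonance condition in these sectors, for almost every potential.

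We then treat electrons or bosons in $\mathbb R^3$ with Coulomb repulsion. For a Baire-generic continuous, asymptotically quadratic trap, the density on any nonempty open set, observed for all positive times, determines the state.

## 1. Introduction

The state space of $N$ quantum particles on a graph with $n$ vertices can have dimension exponential in $n$. Their density consists of only $n$ numbers, and so does the external potential. We show that, under explicit conditions on the interaction, a generic choice of the potential makes the whole state recoverable from the time dependence of one entry of the density.

### 1.1. Background and motivation

Pauli asked whether a wave function is determined by its position and momentum distributions. In the dynamical version introduced by Jaming [8], one observes $|e^{-itH}u_0|$ over a set of times. Pineau, Ramos and Taylor [16] proved uniqueness on the line for a large class of potentials, and disproved it for the free equation in higher dimensions. Jaming and Mayeli [9] proved uniqueness for $H=\Delta_G+Q$ on every finite connected graph $G$, for almost every $Q$.

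These results concern one particle. One of the counterexamples in [9, §4.1] is the product graph $G\square G$ with potential $Q(x)+Q(y)$, for which uniqueness fails whatever $Q$ is. This operator describes two particles that do not interact, and its degeneracy comes from exchanging them. It is therefore natural to fix the exchange symmetry and to ask what an interaction does.

The method of [9] does not answer this question, for two reasons.

- It needs the sums $\lambda_j+\lambda_k$ of eigenvalues to be distinct, and obtains this from a large potential. For several particles, the leading terms of the eigenvalues are the sums $Q(x_1)+\dots+Q(x_N)$. These satisfy many additive relations for every $Q$.
- It needs every pair of eigenvectors to interfere in the observed quantity. Without interaction, two eigenvectors that differ by moving two particles never interfere in the density.

### 1.2. Problem setting

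Fix $N\geq2$. For a one-particle space $\mathfrak h$, let $\mathcal H(\mathfrak h)$ denote one of the following spaces:

- $\operatorname{Sym}^N\mathfrak h$ (bosons);
- the vectors of $\Lambda^N(\mathfrak h\otimes\mathbb C^2)$ with total spin $S$ and third spin component $S$ (electrons).

For $S=N/2$ the second space is $\Lambda^N\mathfrak h$ (spinless fermions).

Let $G=(V,E)$ be a connected graph with $n\ge3$ vertices, and take $\mathfrak h=\mathbb C^V$. Let $e_{xy}$ be the matrix unit $\delta_x\delta_y^T$ summed over the particles. It moves a particle from $y$ to $x$, and $N_x=e_{xx}$ counts the particles at $x$. We also allow hard-core bosons. Their state space has the $N$-subsets of $V$ as an orthonormal basis, and for $x\ne y$ the operator $e_{xy}$ replaces $y$ by $x$ when possible and gives $0$ otherwise. A joint eigenvalue $m=(m_x)_{x\in V}$ of the $N_x$ is called a *weight*.

The Hamiltonian is
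$$
H_Q=\sum_{x\ne y}J_{xy}e_{xy}+\sum_{x,y}w_{xy}N_xN_y+\sum_xQ_xN_x. \tag{1.1}
$$
Here $J$ and $w$ are fixed real symmetric matrices, and $J_{xy}\neq0$ exactly when $x\sim y$. If $J_{xy}=-1$ on the edges, the one-body part is $\Delta_G+Q$ up to a translation of $Q$. Put
$$
W(m)=\sum_{x,y}w_{xy}m_xm_y,\qquad \gamma_{xy}=w_{xx}+w_{yy}-2w_{xy}.
$$
We consider three classes of models.

- **(M1)** Spinless fermions or hard-core bosons with $2\le N\le n-2$, where $W$ does not agree with an affine function on the set of weights.
- **(M2)** Bosons, where $\gamma_{xy}\ne0$ on every edge.
- **(M3)** Electrons with $2S<\min(N,2n-N)$, where the numbers $\gamma_{xy}$, $x\sim y$, are all positive or all negative.

The Hubbard interaction is $w=\frac U2I$, up to an additive constant in $H_Q$, and has $\gamma_{xy}=U$. It is constant on the sector $2S=\min(N,2n-N)$ omitted from (M3).

**Problem 1.1.** Let $u_0,v_0$ be unit vectors, $u(t)=e^{-itH_Q}u_0$ and $v(t)=e^{-itH_Q}v_0$. Suppose that the densities $\langle N_xu(t),u(t)\rangle$ and $\langle N_xv(t),v(t)\rangle$ agree for $x\in V$ and $0\le t\le T$. Must $v_0=cu_0$ with $|c|=1$?

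Whenever a set of observations forces this conclusion for all unit vectors $u_0,v_0$, we say that it *determines every state*.

### 1.3. Related work

Time-dependent density functional theory studies the complementary problem of recovering the potential from the density and a known initial state; see Runge and Gross [18] and Lauritsen, Lewin and Oldenburg [11]. On lattices, Marques, D'Amico and Pittalis [13] use a strong-potential argument, related to that of [9], to prove a generic Hohenberg–Kohn theorem. That theorem concerns ground states.

The condition that the sums $\lambda_j+\lambda_k$ determine the unordered pair $\{j,k\}$ is called $B_2$ in [9]. It is also von Neumann's non-resonance condition [15], a standard hypothesis in the theory of equilibration [12, 17]. Huang and Harrow [7] discuss the difficulty of verifying it in restricted families of Hamiltonians. We know of no earlier proof for the Hubbard or Heisenberg models at a prescribed interaction, with only the potential varying.

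Several of our tools are classical. The monodromy of eigenvalues was studied by Bender and Wu [1] and by Eremenko and Gabrielov [3]. That double transitivity excludes linear relations between roots is well known in Galois theory [4]. In Section 4 we realize graph operators by tunnelling, an idea of Colin de Verdière [2]. We also propagate spectral properties along analytic paths, as in Teytel [19] and Mason and Sigalotti [14].

### 1.4. Main results

We say that eigenvalues $(\lambda_k)$, listed with multiplicity, satisfy **Condition $B_\infty$** if
$$
\sum_kc_k\lambda_k\ne0
$$
for every nonzero, finitely supported integer sequence $(c_k)$ with $\sum c_k=0$. This implies $B_2$.

**Theorem 1.2.** *Assume (M1), (M2) or (M3). Let $f\in\mathbb R^V$ be nonconstant and put $A=\sum_xf_xN_x$.*

1. *For every $Q\in\mathbb R^V$ outside a proper algebraic set, and every $T>0$, the function $t\mapsto\langle Au(t),u(t)\rangle$ on $[0,T]$ determines every state. In particular, this holds for the density at any one vertex.*
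2. *For almost every $Q\in\mathbb R^V$, the spectrum of $H_Q$ satisfies $B_\infty$.*

For the standard models this reads as follows.

**Corollary 1.3.** *Let $G$ be connected, with $n\geq3$ vertices.*

1. *Consider the Bose–Hubbard model with $N\ge2$, or the Fermi–Hubbard model with $2S<\min(N,2n-N)$. If $U\ne0$, the conclusions of Theorem 1.2 hold. If $U=0$, Problem 1.1 has a negative answer for every $Q$.*
2. *For spinless fermions with $2\le N\le n-2$, the same dichotomy holds according as $W$ is non-affine or affine on the weights.*
3. *Suppose that $G$ is neither complete nor a star, and let $\kappa\neq0$ be real. The conclusions of Theorem 1.2 hold for the spin-$\frac12$ Heisenberg model*
$$\sum_{\{x,y\}\in E}\bigl(S^1_xS^1_y+S^2_xS^2_y+\kappa S^3_xS^3_y\bigr)+\sum_xQ_xS^3_x$$
*in each sector with $2\le N\le n-2$ up spins.*

To prove Theorem 1.2 we let $Q$ be complex. Call $Q\in\mathbb C^V$ *regular* if $H_Q$ has simple spectrum. If regular potentials exist, they form the complement of a proper algebraic set. Analytic continuation along loops of regular potentials permutes the eigenvalues, and these permutations form the *monodromy group*.

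**Theorem 1.4.** *Assume (M1), (M2) or (M3). Then regular potentials exist, and the monodromy group is doubly transitive on the eigenvalues.*

The results on graphs also have a consequence in the continuum. Let $\mathcal V$ be the set of continuous $Q:\mathbb R^3\to\mathbb R$ such that $Q(x)/|x|^2$ has a finite positive limit at infinity. With the norm $\sup|Q(x)|/(1+|x|^2)$, it is an open convex subset of a Banach space. On $\mathcal H(L^2(\mathbb R^3))$ put
$$
H_{Q,g}=\sum_{j=1}^N\bigl(-\Delta_{x_j}+Q(x_j)\bigr)+g\sum_{i<j}\frac1{|x_i-x_j|},
\qquad N_{\mathcal O}=\sum_{j=1}^N\mathbf 1_{\mathcal O}(x_j).
$$
The density $\rho(t,x)$ of $u(t)$ is defined by $\int_{\mathcal O}\rho(t,x)\,dx=\langle N_{\mathcal O}u(t),u(t)\rangle$ for all Borel sets $\mathcal O$.

**Theorem 1.5.** *For $Q$ in a dense $G_\delta$ subset of $\mathcal V$, the following holds for every $N\ge2$, for bosons and for electrons of each fixed total spin. The spectrum of $H_{Q,1}$ satisfies $B_\infty$. Moreover, for every nonempty open $\mathcal O\subset\mathbb R^3$, the density of $e^{-itH_{Q,1}}u_0$ on $[0,\infty)\times\mathcal O$ determines every state.*

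### 1.5. Organization of the paper

Section 2 gives a spectral criterion and derives Theorem 1.2 from Theorem 1.4. Section 3 proves Theorem 1.4, and Section 4 proves Theorem 1.5. Section 5 describes obstructions and proves Corollary 1.3. Section 6 lists open questions.

## 2. The spectral criterion

### 2.1. A sufficient condition for uniqueness

Let $H$ be self-adjoint, with an orthonormal eigenbasis $(\phi_k)$ and eigenvalues $(\lambda_k)$. Let $\mathcal A$ be a family of bounded self-adjoint operators. We use two conditions.

- **(S)** For all $k\ne l$, some $A\in\mathcal A$ has $\langle A\phi_k,\phi_l\rangle\ne0$.
- **(D)** For all $k\ne l$, some $A\in\mathcal A$ has $\langle A\phi_k,\phi_k\rangle\ne\langle A\phi_l,\phi_l\rangle$.

The next statement is a variant of the criterion in [9, §2]. Condition (D) replaces the invertibility condition used there, which requires as many observables as eigenvectors.

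**Proposition 2.1.** *Assume $B_2$, (S) and (D). Then the numbers $\langle Au(t),u(t)\rangle$, for $A\in\mathcal A$ and $t\ge0$, determine every state. In finite dimension, $0\le t\le T$ suffices.*

*Proof.* In finite dimension the data are analytic in $t$, so the second assertion follows from the first.

Write $u_0=\sum a_k\phi_k$. Truncating this sum approximates $F(t)=\langle Au(t),u(t)\rangle$ uniformly by trigonometric polynomials. By $B_2$, for $k\ne l$ the mean value of $e^{i(\lambda_k-\lambda_l)t}F(t)$ on $[0,\infty)$ is $a_k\overline{a_l}\langle A\phi_k,\phi_l\rangle$. The mean value of $F$ is $\sum|a_k|^2\langle A\phi_k,\phi_k\rangle$.

Suppose that $v_0$ gives the same data. By (S), the operator $u_0u_0^*-v_0v_0^*$ is diagonal in the basis $(\phi_k)$. It has trace zero and rank at most two, so it equals $\alpha(\phi_k\phi_k^*-\phi_l\phi_l^*)$ for some $k\neq l$. Comparing mean values and using (D) gives $\alpha=0$. ∎

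### 2.2. A polynomial form of the conditions

Let $H,A$ be complex $D\times D$ matrices, and let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $H$. Put $R_k=\prod_{l\ne k}(H-\lambda_l)$ and $r_k=\operatorname{tr}R_k$. For an integer $K\ge2$ define
$$
\Phi_K(H,A)=\prod_c\Bigl(\sum_kc_k\lambda_k\Bigr)\;\prod_{k\ne l}\operatorname{tr}(R_kAR_lA)\,\bigl(r_l\operatorname{tr}(R_kA)-r_k\operatorname{tr}(R_lA)\bigr),
$$
where $c$ runs over the nonzero integer vectors with $\sum c_k=0$ and $|c_k|\le K$.

This expression is symmetric in the eigenvalues, so it is a polynomial in the entries of $H$ and $A$. It is invariant under simultaneous similarity. Its nonvanishing is unaffected by $H\mapsto\alpha H+\beta$ with $\alpha\ne0$.

If the spectrum is simple, then $r_k\neq0$ and $P_k=R_k/r_k$ is the $k$-th eigenprojection. So for a Hermitian pair, $\Phi_K\ne0$ means that (S) and (D) hold for $\mathcal A=\{A\}$ and that $B_\infty$ holds for coefficients bounded by $K$.

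### 2.3. Proof of Theorem 1.2 from Theorem 1.4

It suffices to show that the polynomial $Q\mapsto\Phi_K(H_Q,A)$ is nonzero for every $K$. Part 1 then follows from $K=2$ and Proposition 2.1, and part 2 follows by a countable union over $K$.

First observe that
$$
[A,H_Q]=\sum_{x\ne y}J_{xy}(f_x-f_y)e_{xy}\ne0. \tag{2.1}
$$
Indeed, the $e_{xy}$ are nonzero and shift weights by distinct vectors, and $f_x\ne f_y$ on some edge.

Suppose that $\Phi_K(H_Q,A)\equiv0$. Then one of its factors vanishes identically near a real regular potential. By analytic continuation, so do all images of this factor under the monodromy group. There are three cases.

*Case 1: $\sum c_k\lambda_k\equiv0$.* A doubly transitive group acts irreducibly on the vectors with zero sum, so the images of $c$ span this space. Hence $\lambda_1\equiv\lambda_2$, contradicting regularity.

*Case 2: $\operatorname{tr}(P_kAP_lA)\equiv0$ for one pair $k\ne l$.* The identity then holds for all such pairs. For real $Q$ it says that $A$ is diagonal in the eigenbasis, contradicting (2.1).

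*Case 3: $\operatorname{tr}(P_kA)\equiv\operatorname{tr}(P_lA)$ for one pair $k\neq l$.* Again this holds for all pairs, so $D\operatorname{tr}(H_QA)=\operatorname{tr}H_Q\operatorname{tr}A$. Differentiating in $Q$ in the direction $f$ gives $D\operatorname{tr}A^2=(\operatorname{tr}A)^2$. Thus $A$ is scalar, contradicting (2.1). ∎

## 3. Monodromy under diagonal perturbations

In this section we prove Theorem 1.4. We construct subgroups of the monodromy group by making the potential very large outside a set of vertices.

### 3.1. Freezing part of the graph

Put $C=\|H_0\|$. Call $Q\in\mathbb C^V$ *far* if $|(m-m')\cdot Q|>2C$ for all distinct weights $m,m'$. The matrix $\sum Q_xN_x$ is normal. So for far $Q$, each eigenvalue of $H_Q$ lies within $C$ of exactly one number $m\cdot Q$, and we call $m$ its weight. Scaling $H_0$ to zero shows that the number of eigenvalues of weight $m$ is the multiplicity of $m$.

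The far potentials form a connected open set: join two of them in the complement of the complex hyperplanes $(m-m')\cdot Q=0$, and dilate the path. If regular potentials exist, the far regular potentials are therefore connected too, and continuation among them preserves weights.

We always take a far base point, and we change it only along far paths. We write $\Omega$ for the set of eigenvalues there and $\mathcal G$ for the monodromy group. Translating $Q$ changes neither $\mathcal G$ nor the weights. We will use the following fact:
$$
\text{if }\Sigma\subset\Omega\text{ is }\mathcal G\text{-invariant, then }\sum_{\lambda\in\Sigma}\lambda\text{ is an affine function of }Q. \tag{3.1}
$$
Indeed, this sum is single-valued and $O(1+|Q|)$, so Riemann's extension theorem and Liouville's theorem apply.

Let $X\subset V$. For a list $\eta$ of occupation numbers on $V\setminus X$, let $\mathcal H^\eta$ be the corresponding joint eigenspace. For $q\in\mathbb C^X$, let $H^\eta_q$ be the compression of $H_{(q,0)}$ to $\mathcal H^\eta$. It has the form (1.1) on the graph induced on $X$, up to a real translation of $q$ and an additive constant.

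**Lemma 3.1.** *Suppose that each family $H^\eta_q$ has regular potentials. Let $\mathcal G_X$ be their joint monodromy group, acting on the disjoint union of their sets of eigenvalues $\Omega^\eta$. Then $H_Q$ has regular potentials, and there is a weight-preserving identification $\Omega=\bigsqcup_\eta\Omega^\eta$ under which $\mathcal G_X\subset\mathcal G$.*

*Proof.* Choose $q^0$ regular for all $\eta$, with $|(m-m')|_X\cdot q^0|>2C+1$ whenever $m\neq m'$ agree outside $X$. Choose finitely many loops at $q^0$, regular for all $\eta$, that realize all elements of $\mathcal G_X$. Choose $p\in\mathbb R^{V\setminus X}$ such that the numbers $\eta\cdot p$ are distinct.

By first-order perturbation theory, as $s\to\infty$ the eigenvalues of $H_{(q,sp)}$ are
$$
s\,\eta\cdot p+\lambda+o(1),\qquad\lambda\in\operatorname{spec}H^\eta_q,
$$
uniformly for $q$ on these loops. For large $s$, the loops $(q,sp)$ are therefore regular and induce the same permutations. Their base point is far, and the weights correspond. ∎

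The restriction of $\mathcal G_X$ to the eigenvalues of one $H^\eta_q$, or of a direct summand of it, is the full monodromy group of that family. This is because loops can be perturbed to avoid any proper algebraic set.

### 3.2. Spinless fermions and hard-core bosons

Assume (M1). All weights have multiplicity one, so $\Omega$ is the set of $N$-subsets of $V$. For $x\ne y$ and an $(N-1)$-subset $\eta$ of $V\setminus\{x,y\}$, put
$$
d_{xy}(\eta)=W(\eta\cup x)-W(\eta\cup y)=w_{xx}-w_{yy}+2\sum_{z\in\eta}(w_{xz}-w_{yz}).
$$
Since $1\le N-1\le n-3$, the function $d_{xy}$ is constant if and only if
$$
z\mapsto w_{xz}-w_{yz}\ \text{ is constant on }V\setminus\{x,y\}. \tag{3.2}
$$

If $W$ is affine, (3.2) holds for all pairs $x\neq y$. Conversely, suppose that it holds on every edge. After subtracting a linear function from $W$, we have $d_{xy}=0$ on a spanning tree. The resulting function is invariant under the symmetric group $\mathfrak S_V$, hence constant. So under (M1), condition (3.2) fails on some edge.

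**Step 1.** *Conditional exchanges.* Apply Lemma 3.1 to an edge $X=\{x,y\}$. The spaces $\mathcal H^\eta$ have dimension one, except when $|\eta|=N-1$. In that case $H_q^\eta$ is a $2\times2$ matrix with discriminant
$$
\bigl(q_x-q_y+d_{xy}(\eta)\bigr)^2+4J_{xy}^2 .
$$
For real $r$, let $q_x-q_y$ circle the point $-r+2iJ_{xy}$. This gives an element $\sigma_r\in\mathcal G$ that exchanges $\eta\cup x$ and $\eta\cup y$ when $d_{xy}(\eta)=r$, and fixes all other subsets.

The product of the $\sigma_r$ over all values $r$ of $d_{xy}$ is the permutation induced by the transposition $(x\,y)$. Since $G$ is connected, $\mathfrak S_V\subset\mathcal G$.

**Step 2.** *Double transitivity.* The orbits of $\mathfrak S_V$ on pairs $(I,I')$ of distinct subsets are indexed by
$$j=|I\setminus I'|\in\{1,\dots,\min(N,n-N)\}.$$
Take an edge on which (3.2) fails, and order $V\setminus\{x,y\}$ by the value of $w_{xz}-w_{yz}$.

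Let $1\le j<\min(N,n-N)$. Since $j\leq N-1$ and $N-1+j\le n-2$, there are $(N-1)$-subsets $\eta,\eta'$ such that $\eta\setminus\eta'$ consists of the last $j$ vertices and $\eta'\setminus\eta$ of the first $j$. Then $r=d_{xy}(\eta)>d_{xy}(\eta')$, and
$$
\sigma_r(\eta\cup x,\ \eta'\cup x)=(\eta\cup y,\ \eta'\cup x).
$$
This joins orbit $j$ to orbit $j+1$, and proves Theorem 1.4 under (M1). ∎

### 3.3. The two-vertex graph

On an edge $\{x,y\}$, put $L_+=e_{xy}$, $L_-=e_{yx}$ and $L_3=(N_x-N_y)/2$. For bosons and electrons these operators represent $\mathfrak{sl}_2$. On an irreducible module of dimension $2\ell+1$, the two-vertex Hamiltonian is a scalar plus
$$
M(z)=zL_3+\gamma L_3^2+J(L_++L_-),
$$
where $z=q_x-q_y+\text{const}$, $\gamma=\gamma_{xy}$ and $J=J_{xy}$.

**Lemma 3.2.** *If $\gamma$ and $J$ are real and nonzero, the monodromy group of $M(z)$ is transitive. For $\ell=1$ it is $\mathfrak S_3$.*

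*Proof.* For large $z$ the eigenvalues are simple and have expansions
$$
\lambda_\mu(z)=z\mu+\gamma\mu^2+\sum_{r\ge1}p_r(\mu)z^{-r},\qquad\mu=-\ell,\dots,\ell .
$$
We claim that $p_r$ is the restriction of a polynomial of degree exactly $r$.

Treat $J,\gamma$ as indeterminates. Let $\mathcal L$ be the span of the elements $J^i\gamma^ju$, where $u$ has degree at most $j+1$ in the enveloping algebra of $\mathfrak{sl}_2$. The degree of a commutator is less than the sum of the degrees, so $\mathcal L$ is a Lie algebra. It contains the coefficients of $M(z)$. Since $\operatorname{ad}L_3$ is diagonalizable on it, we have $\mathcal L=\mathcal L_0\oplus[L_3,\mathcal L]$, where $\mathcal L_0$ is the centralizer of $L_3$.

Formal conjugation by $\exp(z^{-k}Y)$, with $Y\in\mathcal L$, adds $[Y,L_3]$ to the coefficient of $z^{1-k}$. It leaves higher powers of $z$ unchanged and keeps all coefficients in $\mathcal L$. Taking $k=1,2,\dots$ in turn, we bring all coefficients into $\mathcal L_0$.

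A monomial $L_+^hL_3^{k}L_-^h$ acts on the vector of weight $\mu$ by a polynomial in $\mu$ of degree $2h+k$. By the Poincaré–Birkhoff–Witt theorem, the coefficient of $J^i\gamma^j$ in $p_r$ is therefore a polynomial function of degree at most $j+1$.

By homogeneity, only terms with $i+j=r+1$ occur. The eigenvalues are even in $J$, and $p_r=0$ when $J=0$. The terms with $i\ge4$ have degree at most $r-2$. By second-order perturbation theory, the term of order $J^2$ in $\lambda_\mu$ is
$$
J^2\bigl(\theta(\mu-\tfrac12)-\theta(\mu+\tfrac12)\bigr),\qquad
\theta(\nu)=\frac{(\ell+\frac12)^2-\nu^2}{z+2\gamma\nu}.
$$
The coefficient of $z^{-r}$ in $\theta$ is $\bigl((\ell+\frac12)^2-\nu^2\bigr)(-2\gamma\nu)^{r-1}$, which has degree $r+1$. Its finite difference has degree exactly $r$. This proves the claim.

It follows that $p_1,\dots,p_{2\ell}$ are linearly independent on $\{-\ell,\dots,\ell\}$, so their annihilator is one-dimensional. By (3.1), it contains the indicator function of every invariant set, including the constant function $1$. Hence there is no proper nonempty invariant set.

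For $\ell=1$, the characteristic polynomial is $\lambda\bigl((\lambda-\gamma)^2-z^2\bigr)-4J^2(\lambda-\gamma)$. Its discriminant is an even polynomial of degree six in $z$. It does not vanish at $0$, because $M(0)$ is a Jacobi matrix. A polynomial square root would be odd and would vanish at $0$. So the discriminant is not a square, and the transitive group is $\mathfrak S_3$. ∎

### 3.4. Bosons

Assume (M2). Weights again have multiplicity one, so $\Omega$ is the set of weights. By Lemmas 3.1 and 3.2, for each edge $X$ the orbits of $\mathcal G_X$ are the sets of weights that agree outside $X$. As $G$ is connected, $\mathcal G$ is transitive.

Let $x$ be a leaf of a spanning tree, $y$ a neighbour of $x$, and $z$ a third vertex. The stabilizer of $N\delta_x$ contains $\mathcal G_X$ for every edge $X$ of the connected graph $G-x$. So each layer $\{m:m_x=j\}$ lies in one orbit of this stabilizer.

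The group $\mathcal G_{\{x,y\}}$ has the two orbits
$$
\{j\delta_x+(N-j)\delta_y\}_{0\le j\le N},\qquad
\{j\delta_x+(N-1-j)\delta_y+\delta_z\}_{0\le j<N}.
$$
Their sizes $N+1$ and $N$ are coprime, so the group is transitive on their product. Hence the stabilizer of $N\delta_x$ in $\mathcal G_{\{x,y\}}$ is transitive on the second orbit, which meets every layer with $j<N$. The stabilizer of $N\delta_x$ in $\mathcal G$ is therefore transitive on all the other weights. This proves Theorem 1.4 under (M2). ∎

### 3.5. Electrons

Here weights can have large multiplicity, and we use induction on the number of vertices. We recall the necessary representation theory, which follows from skew duality, Weyl's dimension formula and the branching rule; see [5].

Put $a=N/2-S$, $b=2S$ and $c=n-a-b$. The state space is the irreducible $\mathfrak{gl}_n$-module with highest weight $(2^a,1^b,0^c)$, which we call the module of *type* $(a,b,c)$. Its dimension is
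$$\frac{b+1}{n+1}\binom{n+1}a\binom{n+1}c.$$
The permutations of the highest weight are called *extremal*. They have multiplicity one, and all other weights have fewer than $a$ entries equal to $2$. The condition on $S$ in (M3) says that $a,c\ge1$.

When a vertex $x$ is removed, the module splits into the summands below. A summand is absent if its type has a negative entry. The dimensions are proportional to the numbers $d_i$.

| $i$ | $m_x$ | type | $d_i$ |
|---|---|---|---|
| 1 | 2 | $(a-1,b,c)$ | $a(a+b+1)$ |
| 2 | 0 | $(a,b,c-1)$ | $c(b+c+1)$ |
| 3 | 1 | $(a,b-1,c)$ | $\frac b{b+1}(a+b+1)(b+c+1)$ |
| 4 | 1 | $(a-1,b+1,c-1)$ | $\frac{b+2}{b+1}\,ac$ |

**Proposition 3.3.** *Let $G$ be connected with $n\ge2$, and let the $\gamma_{xy}$, $x\sim y$, be nonzero and of one sign. For every type $(a,b,c)$, regular potentials exist and $\mathcal G$ is transitive. If $a,c\ge1$, then $\mathcal G$ is doubly transitive.*

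*Proof.* For $n=2$ this is Lemma 3.2. Let $n\ge3$, and let $x,x'$ be two leaves of a spanning tree.

**Step 1.** *Regularity.* By induction, each summand for $G-x$ has transitive monodromy, so its characteristic polynomial is irreducible. Summands 3 and 4 have different weights. Their characteristic polynomials are thus distinct, hence coprime.

Lemma 3.1 therefore applies to $X=V\setminus\{x\}$. Regular potentials exist, and the orbits $\Omega_i$ of $\mathcal G'=\mathcal G_{V\setminus\{x\}}$ correspond to the rows of the table. The same holds for $\mathcal G''=\mathcal G_{V\setminus\{x'\}}$.

**Step 2.** *If a proper nonempty set $\Sigma\subset\Omega$ is invariant under $\mathcal G'$ and $\mathcal G''$, then $a=c=1$, and $\Sigma$ or its complement is a single eigenvalue of weight $\mathbf 1=(1,\dots,1)$.*

The multiset of weights of $\Sigma$ is invariant under the permutations of $V\setminus\{x\}$ and of $V\setminus\{x'\}$, hence under $\mathfrak S_V$. It contains either all extremal weights or none. Passing to the complement, assume that it contains none.

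Each of $\Omega_1,\Omega_2,\Omega_3$, when present, contains an extremal weight. So $\Sigma=\Omega_4$. All its weights have $m_x=1$, and by symmetry they all equal $\mathbf 1$. The type of summand 4 then forces $a=c=1$ and $|\Sigma|=1$.

**Step 3.** *Transitivity.* By Step 2, we only have to exclude a $\mathcal G$-fixed eigenvalue of weight $\mathbf 1$ when $a=c=1$. By (3.1), such an eigenvalue equals $\sum_yQ_y+W(\mathbf 1)+\alpha$ for a real constant $\alpha$.

The module is now the adjoint representation on traceless matrices, twisted by the determinant. The $(y,z)$ matrix unit has weight $\mathbf 1+\delta_y-\delta_z$. After a translation of $Q$, the eigenvalue equation reads
$$
[J+\operatorname{diag}Q,\,Z]+(\gamma_{yz}Z_{yz})_{y,z}=\alpha Z. \tag{3.3}
$$
Take $Q=sq$, where the $q_y$ are real and distinct. Let $Z=Z(s)$ be a real traceless solution of norm one, and let $s\to\infty$.

The off-diagonal equations give $Z_{yz}=O(1/s)$ for $y\ne z$. The diagonal equations then give $\alpha=0$. Along a subsequence, $Z\to\operatorname{diag}\xi$ with $\xi\ne0$ and $\sum\xi_y=0$, and
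$$
sZ_{yz}\to J_{yz}\frac{\xi_y-\xi_z}{q_y-q_z}\qquad(y\neq z).
$$
Multiplying (3.3) by $Z$ and taking the trace gives $\sum_{y\ne z}\gamma_{yz}Z_{yz}Z_{zy}=0$. Hence
$$
\sum_{y\ne z}\gamma_{yz}J_{yz}^2\frac{(\xi_y-\xi_z)^2}{(q_y-q_z)^2}=0 .
$$
By the sign assumption and connectedness, $\xi$ is constant. This is a contradiction, so $\mathcal G$ is transitive.

**Step 4.** *Double transitivity for $a,c\geq1$.* Call two points of $\Omega$ *twins* if they are equal, or if their transposition preserves every $\mathcal G$-orbit on $\Omega\times\Omega$. In other words, the transposition lies in Wielandt's 2-closure of $\mathcal G$ [20]. This is a $\mathcal G$-invariant equivalence relation, so its classes have equal size. If there is only one class, $\mathcal G$ is doubly transitive.

Call an orbit $\Omega_i$ *isolated* if $\mathcal G'$ is doubly transitive on it, and every other orbit is either smaller, or larger and doubly transitive. The permutation representation on an isolated orbit has a single nontrivial irreducible constituent, of dimension $|\Omega_i|-1$. By comparing dimensions, this constituent occurs in no other orbit. So $\mathcal G'$ is transitive on $\Omega_i\times\Omega_j$ for $j\ne i$. Every transposition within $\Omega_i$ thus preserves all $\mathcal G'$-orbits on $\Omega\times\Omega$. Hence an isolated orbit lies in one twin class.

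We now show that every twin class is $\mathcal G'$-invariant and has at least three elements.

*Case 1: $a=1$ or $c=1$.* The table is symmetric, so take $a=1$. Then
$$
(d_1+d_4):d_2:d_3=\frac{b+2}{b+1}\ :\ c\ :\ \frac{b(b+2)}{b+1}.
$$
The third number on the right is not a positive integer, so $d_2\ne d_3$. Also $\max(d_2,d_3)\ge d_1+d_4$: use $d_3$ if $b\ge1$, and $c=n-1\ge2$ if $b=0$.

The larger of $\Omega_2,\Omega_3$ is therefore the unique largest orbit, and it contains more than a third of $\Omega$. If it is $\Omega_2$, the last inequality gives $c\ge2$. In either case the first and last entries of its type are positive. So it has at least three elements, it is doubly transitive by induction, and it is isolated.

There are thus at most two twin classes. The one containing this orbit is $\mathcal G'$-invariant, and so is its complement.

*Case 2: $a,c\ge2$.* All orbits are doubly transitive by induction. Each has at least four elements, since its module has at least $n-1\ge3$ extremal weights and a non-extremal one.

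Some orbit has a size different from all the others. For $b=0$, this holds because the three numbers $a(a+1)$, $c(c+1)$, $2ac$ are not all equal. For $b\ge1$, the four numbers $d_i$ would otherwise form two pairs of equal numbers, and
$$
d_1d_2d_3d_4=\Bigl(\frac{d_1d_2}{b+1}\Bigr)^2\bigl((b+1)^2-1\bigr)
$$
would be a rational square, which it is not.

So there is an isolated orbit, and the classes have at least four elements. The class containing this orbit is $\mathcal G'$-invariant. Any other class meets at most three orbits, so it contains two points of one of them. By double transitivity it contains that whole orbit, and it is $\mathcal G'$-invariant too.

In both cases the same argument applies to $\mathcal G''$. By Step 2 there is only one twin class. ∎

This completes the proof of Theorem 1.4, and hence of Theorem 1.2.

## 4. Generic potentials for Coulomb systems

We prove Theorem 1.5. By Baire's theorem, we may fix $N$ and the space $\mathcal H$, and take $\mathcal O$ to be one ball from a countable base. Let $\mathcal O'$ be the concentric ball of half the radius, and put $A=N_{\mathcal O'}$.

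We use analytic perturbation theory as in [10, Ch. VII]. The operators $H_{Q,g}$ have compact resolvent and a common form domain. They depend holomorphically on $(Q,g)$, in the sense of forms, in a complex neighbourhood of $\mathcal V\times\mathbb R$. By Hardy's inequality, the Coulomb term is bounded relative to the square root of the kinetic energy.

Let $\epsilon_1\le\epsilon_2\le\cdots$ be the eigenvalues of $-\Delta+Q$. Fix a prime $n\ge N+3$ and an integer $K\geq2$. When $\epsilon_n<\epsilon_{n+1}$, let $\Pi_Q$ be the projection onto the first $n$ eigenfunctions. Let $P_Q$ be the restriction of $\Pi_Q^{\otimes N}$ to $\mathcal H$. It commutes with $H_{Q,0}$.

We call $Q$ *separated* if, in addition, the spectra of $H_{Q,0}$ on the range and on the kernel of $P_Q$ are disjoint. Then $P_Q$ is a Riesz projection. It continues holomorphically to a Riesz projection $P_{Q',g}$ of $H_{Q',g}$ for $(Q',g)$ near $(Q,0)$. Here $P_{Q',0}=P_{Q'}$, because commuting projections that are close in norm are equal. Define the holomorphic function
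$$
\Psi(Q,g)=\Phi_K\bigl(H_{Q,g},\ P_{Q,g}A\bigr),
$$
where both operators are restricted to the range of $P_{Q,g}$.

Let $\mathcal U_{n,K}$ be the set of separated $Q\in\mathcal V$ for which $\Psi(Q,\cdot)$ is not identically zero near $g=0$. This set is open.

### 4.1. One good potential

**Lemma 4.1.** *The set $\mathcal U_{n,K}$ is nonempty.*

*Proof.* **Step 1.** *A graph of wells.* Take a regular $n$-gon with centre $p_0$ and consecutive vertices $p_1,\dots,p_n$, where $p_1\in\mathcal O'$ and $p_2\notin\overline{\mathcal O'}$. Let $D_j$ be disjoint balls of a small common radius centred at these vertices. Put
$$
Q_s(x)=|x-p_0|^2+s\min\Bigl(1,\operatorname{dist}\bigl(x,\textstyle\bigcup_jD_j\bigr)\Bigr).
$$
As $s\to\infty$, the forms of $-\Delta+Q_s$ increase to the Dirichlet form of $-\Delta+|x-p_0|^2$ on $\bigcup D_j$. The resolvents are compact and decreasing, so they converge in norm. The lowest eigenspace of the limit is spanned by the positive normalized ground states $\chi_j$ of the $n$ balls. So the first $n$ eigenvalues of $-\Delta+Q_s$ have a common limit, and $\epsilon_{n+1}$ stays away from it.

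Orthonormalize the vectors $\Pi_{Q_s}\chi_j$ using the inverse square root of their Gram matrix. The resulting real functions $\chi_j^s$ are permuted cyclically by the rotation of the polygon. They are bounded in $H^1$ and converge to $\chi_j$ in $L^2$. In this basis, $-\Delta+Q_s$ has the matrix
$$
\bar\epsilon_sI+\tau_sJ_s,
$$
where $J_s$ is a real symmetric circulant with zero diagonal and norm one. We have $\tau_s\to0$, and $\tau_s>0$ because the ground state of $-\Delta+Q_s$ is simple.

Along a subsequence, $J_s\to J\ne0$. Since $n$ is prime, the graph of the circulant $J$ is connected.

**Step 2.** *The limiting interaction.* Put
$$
w_{jk}=\frac12\iint\frac{\chi_j(x)^2\chi_k(y)^2}{|x-y|}\,dx\,dy,\qquad f_j=\int_{\mathcal O'}\chi_j^2 .
$$
Use the $\chi_j^s$ to identify the range of $P_s:=P_{Q_s}$ with $\mathcal H(\mathbb C^n)$. By Hardy's inequality and the $L^2$ convergence, the matrix elements of the Coulomb term converge. The $\chi_j$ have disjoint supports, so its compression tends to $\sum w_{jk}N_jN_k-Nw_{11}$. Likewise, the compression of $A$ tends to $\sum f_jN_j$.

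If the radius was chosen small enough, then $f_1=1$, $f_2=0$, $\gamma_{jk}>0$ for $j\neq k$, and $w_{12}>w_{13}$. By rotation symmetry, the last inequality makes (3.2) fail for the pair $(1,4)$, as one sees by taking $z=2,3$. So $W$ is not affine.

Thus bosons satisfy (M2), electrons with $S<N/2$ satisfy (M3), and electrons with $S=N/2$ satisfy (M1). By Section 2.3, there is $q\in\mathbb R^n$ such that the graph Hamiltonian $H_q$ satisfies
$$
\Phi_K\Bigl(H_q,\sum f_jN_j\Bigr)\ne0. \tag{4.1}
$$

**Step 3.** *Return to the continuum.* Choose a real $\tilde q\in C_c(\mathbb R^3)$ equal to $q_j$ on $D_j$. For $0\le\vartheta\le1$, put
$$H(\vartheta)=H_{Q_s+\tau_s\tilde q,\ \tau_s\vartheta},\qquad E_s=N\bar\epsilon_s .$$
The spectrum of $H_{Q_s,0}$ on the range of $P_s$ is within $O(\tau_s)$ of $E_s$. The rest of it lies above $E_s+\delta$, for a fixed $\delta>0$. Since $Q_s\ge0$, Hardy's inequality gives
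$$
\bigl\|(H(\vartheta)-H_{Q_s,0})(H_{Q_s,0}+1)^{-1/2}\bigr\|=O(\tau_s).
$$
For large $s$, the circle of radius $\delta/2$ about $E_s$ therefore defines a Riesz projection $P(\vartheta)=P_s+O(\tau_s)$ of $H(\vartheta)$, analytic on $0\le\vartheta\le1$. Moreover, $Q_s+\tau_s\tilde q$ is separated, with projection $P(0)$.

The map $P_s:\operatorname{ran}P(1)\to\operatorname{ran}P_s$ is invertible, and its inverse differs from the inclusion by $O(\tau_s)$. Also $\|P_s(H(1)-E_s)\|=O(\tau_s)$. Conjugation by this map turns the pair $\bigl(\tau_s^{-1}(H(1)-E_s),\,P(1)A\bigr)$ on $\operatorname{ran}P(1)$ into
$$
\bigl(\tau_s^{-1}P_s(H(1)-E_s)P_s,\ P_sAP_s\bigr)+O(\tau_s).
$$
This converges to $\bigl(H_q-Nw_{11},\sum f_jN_j\bigr)$.

By (4.1), for a large $s$ the analytic function $\vartheta\mapsto\Phi_K(H(\vartheta),P(\vartheta)A)$, computed on $\operatorname{ran}P(\vartheta)$, is nonzero at $1$. It is thus not identically zero near $0$. Hence $Q_s+\tau_s\tilde q\in\mathcal U_{n,K}$. ∎

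### 4.2. Density of good potentials

**Lemma 4.2.** *The set $\mathcal U_{n,K}$ is dense in $\mathcal V$.*

*Proof.* Let $Q^0\in\mathcal V$ and $Q^1\in\mathcal U_{n,K}$. For real $Y\in C_c(\mathbb R^3)$, put
$$Q(z,Y)=(1-z)Q^0+zQ^1+Y.$$

**Step 1.** *There are arbitrarily small $Y$ such that $\epsilon_n<\epsilon_{n+1}$ for all $z\in[0,1]$.*

This is the usual codimension-two argument [19]. Let $\varphi,\psi$ be real orthonormal one-particle eigenfunctions with the same eigenvalue. A nontrivial real combination of $\varphi\psi$ and $\varphi^2-\psi^2$ is a product of two nonzero real eigenfunctions. These are continuous and, by unique continuation [6, §17.2], vanish on no nonempty open set. So the functionals
$$
Y\mapsto\int Y\varphi\psi,\qquad Y\mapsto\int Y(\varphi^2-\psi^2)
$$
are linearly independent.

The set of such pairs belonging to $\epsilon_n(Q(z,0))$, for $z\in[0,1]$, is compact in $L^2\times L^2$. So there is a finite-dimensional space $F\subset C_c$ on which the two functionals are independent for all these pairs. By compactness, this persists for $z$ near $[0,1]$ and small $Y\in F$.

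Consider such a point $(z,Y)$ where $\epsilon_n$ has multiplicity $k\ge2$, with real orthonormal eigenfunctions $\varphi_i$. The nearby eigenvalues are those of an analytic real symmetric $k\times k$ matrix $\Lambda$. Its derivative at this point in the direction $Y'$ is $(\int Y'\varphi_i\varphi_j)_{i,j}$. Nearby points with the same multiplicity satisfy
$$\Lambda_{12}=\Lambda_{11}-\Lambda_{22}=0,$$
which defines a submanifold of codimension two in $\mathbb R\times F$.

Countably many such submanifolds cover the set where $\epsilon_n$ is multiple. Their projections to $F$ have measure zero, which proves Step 1.

**Step 2.** *Analytic continuation.* Fix such a $Y$, small enough that $Q(1,Y)\in\mathcal U_{n,K}$, and write $Q(z)=Q(z,Y)$. The projections $P_{Q(z)}$ extend holomorphically to a connected complex neighbourhood of $[0,1]$.

Locally, only finitely many eigenvalues of $H_{Q(z),0}$ on the kernel of $P_{Q(z)}$ come near those on its range. So the set of $z$ where the two spectra meet is locally the zero set of a holomorphic resultant. It misses a neighbourhood of $1$, and is therefore discrete.

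On its complement, which is connected, the Taylor coefficients of $\Psi(Q(z),\cdot)$ at $g=0$ are holomorphic in $z$. One of them is nonzero at $z=1$, so its zeros are isolated. Hence $Q(z)\in\mathcal U_{n,K}$ for some arbitrarily small $z>0$. ∎

### 4.3. Proof of Theorem 1.5

Let $Q$ belong to the dense set $\bigcap_{n,K}\mathcal U_{n,K}$. By the Rellich–Kato theorem [10, Theorem VII.3.9], there are eigenpairs $(\lambda_k(g),\phi_k(g))$ of $H_{Q,g}$, analytic in $g\in\mathbb R$, whose vectors form an orthonormal basis for every $g$.

On the kernel of $P_Q$ we have $H_{Q,0}\ge\epsilon_{n+1}+(N-1)\epsilon_1$, which tends to infinity with $n$. So any finite set of these eigenvectors lies in the range of $P_{Q,g}$, for a large prime $n$ and all small $g$.

Conditions $B_\infty$, (S) and (D) for $(H_{Q,g},A)$ require that countably many analytic functions of $g$ do not vanish. By the definition of $\mathcal U_{n,K}$, none of these functions vanishes identically. The three conditions therefore hold for all but countably many $g$.

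To reach $g=1$ we use the homogeneity of the Coulomb potential. For $g>0$, the dilation $x\mapsto gx$ makes the pair $(H_{Q,g},N_{\mathcal O'})$ unitarily equivalent to
$$
\bigl(g^2H_{Q^{(g)},1},\ N_{g\mathcal O'}\bigr),\qquad Q^{(g)}(x)=g^{-2}Q(x/g).
$$
As $g\to1$, we have $Q^{(g)}\to Q$ in $\mathcal V$, and eventually $g\mathcal O'\subset\mathcal O$. Thus, for a dense set of $Q$, the operator $H_{Q,1}$ satisfies $B_\infty$, (S) and (D) with
$$\mathcal A=\{N_{\omega}:\omega\subset\mathcal O\text{ open}\}.$$

Now restrict these conditions to the first $k$ eigenpairs and to coefficients bounded by $k$, and require also $\lambda_k<\lambda_{k+1}$. This defines an open subset of $\mathcal V$, which we have just shown to be dense. The intersection over $k$ is a dense $G_\delta$ set on which all three conditions hold. Proposition 2.1 completes the proof. ∎

## 5. Obstructions

### 5.1. Absence of interaction

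**Proposition 5.1.** *Consider spinless fermions, bosons or electrons, with $N$ and $S$ restricted as in (M1)–(M3), but suppose that $W$ is affine on the weights. Then, for every $Q$, two orthogonal unit vectors have the same density at all vertices and all times.*

*Proof.* Up to a constant, $H_Q=\sum h_{xy}e_{xy}$ for a real symmetric matrix $h$. Vectors with definite occupation numbers in an eigenbasis of $h$ are eigenvectors of $H_Q$.

Choose two such unit vectors $\phi,\psi$ whose occupation numbers differ by moving at least two particles. For spinless fermions this is possible because $2\le N\le n-2$. For bosons, put all particles in one eigenvector of $h$ or all in another. For electrons, exchange a $2$ and a $0$ in the highest weight.

In the eigenbasis of $h$, each $N_x$ moves at most one particle. So $\langle N_x\phi,\psi\rangle=0$, and the vectors $(\phi\pm\psi)/\sqrt2$ have the same density at all times. ∎

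*Proof of Corollary 1.3.* Parts 1 and 2 follow from Theorem 1.2 and Proposition 5.1.

In part 3, regard the up spins as hard-core bosons. Up to a translation of $Q$ and a constant, the Hamiltonian is (1.1), with $w$ equal to $\kappa/2$ times the adjacency matrix. Suppose that $W$ is affine, so that (3.2) holds for all pairs.

Since $G$ is not complete, there are distinct vertices $x\sim y\sim z$ with $x\not\sim z$. By (3.2) for $(x,y)$, every $v\notin\{x,y\}$ is adjacent to $y$ and not to $x$. By (3.2) for $(x,v)$, such a vertex has no neighbour other than $y$. Thus $G$ is a star, which was excluded. So (M1) holds and Theorem 1.2 applies. ∎

### 5.2. Symmetries

The particle number and the spin must be fixed. They commute with the Hamiltonian and with every $N_x$, so the density cannot detect relative phases between their sectors.

Stars cannot in general be included in Corollary 1.3(3). On a star $W$ is affine, so it can be absorbed into $Q$. If $n=2N$, flip all spins and conjugate by $(-1)^{N_x}$, where $x$ is the centre. This sends $H_Q$ to a constant minus $H_Q$. The spectrum is then symmetric, and $B_2$ fails for every potential.

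## 6. Conclusion and future work

For the Hubbard models and for spinless fermions with pair interactions, in the sectors of Corollary 1.3, the density generically determines the state exactly when the particles interact. The interaction makes the monodromy doubly transitive, so that an analytic identity for one pair of eigenstates must hold for every pair.

Our results are qualitative, and stability estimates would require lower bounds for the factors of $\Phi_K$. We also leave open whether a bounded time interval suffices in Theorem 1.5, and whether that theorem extends to the bound states of potentials that decay at infinity. Finally, the Hubbard Hamiltonian makes sense on every irreducible $\mathfrak{gl}_n$-module. It would be interesting to know whether its monodromy is doubly transitive whenever the interaction is not constant.
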